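# A cubic law for forecasting with multivariate exponential smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** After differencing, multivariate exponential smoothing models are vector moving averages. With $N$ series and order $q$ they have about $N^2q$ parameters, which suggests that about $N^2q$ observations suffice to forecast them. We show that this is false. Over all Gaussian moving averages of order $q$, the minimax excess forecast risk from $T$ observations is of order $N^3q^2/T$ throughout the range $CN^2q\le T\le e^N$. The same holds when only one aggregate of the series has to be forecast. The rate is attained by a closed-form method that needs no invertibility margin and no bound on the parameters. For models built from independent components, including stochastic trends, splines and seasonals, the same method attains the optimal rate $N^2/T$ for each fixed order. In particular, allowing correlation between the two noises of simple exponential smoothing raises the required sample size from $N^2$ to $N^3$.

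## 1 Introduction

Exponential smoothing is a standard tool for forecasting demand, but it is mostly applied to one series at a time. A multivariate version is useful only if it can be fitted without numerical difficulties and from a history of realistic length. This paper determines how long that history must be, and gives an explicit method that needs no more.

The basic model is
$$y_t=\mu_t+\epsilon_t,\qquad \mu_t=\mu_{t-1}+\eta_t,\qquad y_t\in\mathbb R^N. \tag{1}$$
If the two noises are uncorrelated, $z_t=y_t-y_{t-1}$ is a VMA(1) with symmetric autocovariance $\Gamma_1=\mathbb E[z_tz_{t-1}^\top]$. Poloni and Sbrana (2015) used this symmetry to estimate (1) from scalar aggregates. They pointed to correlated noises and to richer trend models as the cases left out. Both lead, after differencing, to the *reduced form*
$$z_t=\Theta(L)u_t=u_t-\Theta_1u_{t-1}-\dots-\Theta_qu_{t-q},\qquad u_t\ \text{i.i.d. }\mathcal N(0,\Sigma_u). \tag{2}$$
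Here $L$ is the lag operator, $\Sigma_u>0$, and $\det\Theta(\zeta)\ne0$ for $|\zeta|<1$. We call $\mathcal M$ the class of all these models, for given $N\ge2$ and $q\ge1$. Roots on or near the unit circle are allowed, since they occur whenever some combination of the levels moves slowly. For $q=1$, every model in $\mathcal M$ comes from (1) with correlated noises: take $\epsilon_t=\Theta_1u_t$ and $\eta_t=(I-\Theta_1)u_t$.

The *structural* subclass $\mathcal S\subset\mathcal M$ consists of the models that have the law of
$$z_t=\sum_{j=1}^J\pi_j(L)\eta^{(j)}_t. \tag{3}$$
The $\eta^{(j)}$ are independent Gaussian white noises with arbitrary covariance matrices $\Omega_j$, and the $\pi_j$ are real scalar polynomials of degree at most $q$. None of $J,\pi_j,\Omega_j$ needs to be known. This class contains the local level, local linear trend, cubic spline and basic seasonal models with uncorrelated components (Harvey, 1989).

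Let $\hat z$ be a forecast of $z_{T+1}$, that is, any measurable function of $z_1,\dots,z_T$. The optimal forecast, given the parameters and the infinite past, is $z^*_{T+1}=z_{T+1}-u_{T+1}$. For aggregation weights $w\ne0$, set
$$\mathcal E=(\hat z-z^*_{T+1})^\top\Sigma_u^{-1}(\hat z-z^*_{T+1}),\qquad 
\mathcal E_w=\frac{\big(w^\top(\hat z-z^*_{T+1})\big)^2}{w^\top\Sigma_uw}\le\mathcal E .$$
Given the past, the mean squared error for the aggregate $w^\top z_{T+1}$, or equivalently for $w^\top y_{T+1}$, is $1+\mathcal E_w$ times the optimal one. The minimax risks over a class $\mathcal C$ are
$$R(\mathcal C)=\inf_{\hat z}\sup_{\mathcal C}\mathbb E\log(1+\mathcal E),\qquad R_w(\mathcal C)=\inf_{\hat z}\sup_{\mathcal C}\mathbb E\log(1+\mathcal E_w).$$

Throughout, $c$ and $C$ are positive absolute constants, and inequalities between symmetric matrices refer to the positive semidefinite order. Our main result is that, for every $w\neq0$ and $T\ge CNq(N+\log T)$,
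$$c\,\frac{N^3q^2}{T}\ \le\ R_w(\mathcal M)\ \le\ R(\mathcal M)\ \le\ C\,\frac{N^2q^2(N+\log T)}{T}. \tag{4}$$
The two sides match up to a constant whenever $\log T\le N$. In contrast,
$$c\,\frac{N^2}{T}\ \le\ R(\mathcal S)\ \le\ C\,\frac{Nq^2(N+\log T)}{T}. \tag{5}$$

Both upper bounds are attained by one method, which we call *window covariance matching* (WCM). It estimates the covariance of about $T/(N+\log T)$ consecutive observations and reads the forecast off this matrix. To analyse it we need to

- bound the loss from forecasting with a finite window, uniformly in the parameters. This is done in Section 3, and it is where $\mathcal M$ and $\mathcal S$ differ;
- estimate the covariance of a long window in relative error, however ill-conditioned it is. The procedure is described in Section 4 and analysed in Section 5.

The lower bounds are proved in Section 6.

## 2 Literature review

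Harvey (1986) reduced (1) to univariate problems when the two noise covariances are proportional. The META estimator of Poloni and Sbrana (2015) removes this restriction. It was later extended to smooth trends and to general moving averages (Poloni and Sbrana, 2017, 2019). These papers prove consistency and asymptotic normality for a fixed invertible model. The theory for the estimators of McElroy and Roy (2018) and of Paulin and Elvira (2026) is also set in fixed dimension. The high-dimensional bounds of Wilms et al. (2023) rely on sparsity and invertibility.

Finite-sample guarantees also come from online learning. The regret bounds of Tsiamis and Pappas (2023) depend on the stability margin of the Kalman filter, which in (2) is the invertibility margin. Rashidinejad et al. (2020) allow long memory when the filter is diagonalizable with real eigenvalues. Marsden and Hazan (2026) treat noiseless diagonalizable systems whose spectrum avoids a wedge. None of these results is uniform over $\mathcal M$, and we know of no earlier determination of its minimax rate.

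Several ingredients below have precedents.

- Weighted covariance matching goes back to Browne (1974). Stoica et al. (2000) used covariance fitting for scalar moving averages.
- Splitting the risk into an estimation term and a memory term, and averaging over memory lengths, appear in Han et al. (2024). Park and Tu (2026) bound the memory term for continuous-state models through a parameter-dependent capacity. Our Proposition 1 uses instead a doubling inequality of Turán type (see Nazarov, 1993).
- Trending regressors are known to cost more than stationary ones (Wei, 1987; Ploberger and Phillips, 2003; Ing et al., 2010). Tsiamis and Pappas (2021) used chain structures to show that system identification can be hard. Lower bounds through leverage are standard in regression (Mourtada, 2022).

Section 6 builds on the last group of ideas. It hides highly integrated regressors inside a stationary, $q$-dependent process, and bounds their cost at each finite $T$.

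## 3 Finite-memory results

Let $\Sigma_k=\operatorname{cov}(z_{k+1}\mid z_1,\dots,z_k)$ and
$$\delta_k=\log\det(\Sigma_u^{-1}\Sigma_k).$$
By stationarity, $\Sigma_0\ge\Sigma_1\ge\dots\ge\Sigma_u$. Hence $\delta_k$ is nonnegative and nonincreasing.

**Proposition 1.** *For every model in $\mathcal M$ and $k\ge2Nq$, one has $\delta_k\le24N^2q^2/k$.*

*Proof.* After a linear change of variables, $\Sigma_u=I$. Put $\nu=Nq$. Let $\tilde z$ solve $\Theta(L)\tilde z_t=z_t$ for $t\ge1$, with $\tilde z_t=0$ for $t\le0$. Then $u_t-\tilde z_t$ solves the homogeneous recursion, so
$$\tilde z_t=u_t-P\Phi^ts,\qquad s=(u_0,\dots,u_{1-q})\sim\mathcal N(0,I_\nu).$$
Here $P$ selects the first block, and $\Phi$ is the companion matrix, whose eigenvalues have modulus at most one. The map from $z$ to $\tilde z$ is unit triangular. Therefore
$$\sum_{j<k}\delta_j=\log\det(I_\nu+G_k),\qquad G_k=\sum_{t=1}^k(P\Phi^t)^\top P\Phi^t. \tag{6}$$

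Fix $h\ge1$, and let $\alpha_1,\dots,\alpha_\nu$ be the eigenvalues of $\Psi=\Phi^h$. Newton interpolation and the Cayley–Hamilton theorem give
$$\Psi^a=\sum_{i<\nu}c_{a,i}\prod_{l\le i}(\Psi-\alpha_lI).$$
The coefficient $c_{a,i}$ is the sum of the $\binom ai$ monomials of degree $a-i$ in $\alpha_1,\dots,\alpha_{i+1}$. Thus $\Psi^a$ is a combination of $I,\Psi,\dots,\Psi^{\nu-1}$ whose coefficients have absolute sum at most $\sum_i\binom ai2^i\le3^a$. For $a<2\nu$ and any vector $v$, it follows that
$$\|G_h^{1/2}\Psi^av\|\le9^\nu\max_{j<\nu}\|G_h^{1/2}\Psi^jv\|.$$
Since $G_{jh}=\sum_{a<j}(\Psi^a)^\top G_h\Psi^a$, we obtain $G_{2\nu h}\le2\nu\,81^\nu G_{\nu h}$. By (6),
$$\nu h\,\delta_{2\nu h}\le\sum_{j=\nu h}^{2\nu h-1}\delta_j\le\nu\log(2\nu\,81^\nu)\le6\nu^2 .$$
Take $h=\lfloor k/(2\nu)\rfloor\ge k/(4\nu)$. ∎

In particular $\Sigma_k\to\Sigma_u$, so $u_t$ is the innovation even when there are unit roots. For structural models one factor $N$ disappears.

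**Proposition 2.** *For every model in $\mathcal S$ and $k\ge2q$, one has $\delta_k\le56Nq^2/k$.*

*Proof.* Reflecting roots in the unit circle and rescaling $\Omega_j$, we may assume that each $\pi_j$ has the form $\pi(\zeta)=\prod_{i=1}^q(1-\alpha_i\zeta)$ with $|\alpha_i|\le1$. This does not change the law of (3).

We first construct a cutoff that works for all such polynomials. Write $\Delta=1-L$, fix $h\ge1$, put $n=qh$, and define a sequence on $\mathbb Z$ by
$$\chi=\Big(\frac{1+L+\dots+L^{h-1}}h\Big)^q\mathbf 1_{\{s<n\}} .$$
Then $\chi_s=1$ for $s<n$ and $\chi_s=0$ for $s\ge2n$. Moreover $\|\Delta^j\chi\|_\infty\le(2/h)^j$ for $0\le j\le q$. We claim that every finitely supported sequence $(a_s)_{s\ge0}$ satisfies
$$\|\pi(L)(\chi a)\|_{\ell^2}\le e^{7q}\|\pi(L)a\|_{\ell^2}. \tag{7}$$

Let $U_i=\alpha_iL(1-\alpha_iL)^{-1}$, acting causally. Iterating the identity $(1-\alpha L)(\chi a)=\chi\,(1-\alpha L)a+(\Delta\chi)\,\alpha La$ gives
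$$\pi(L)(\chi a)=\sum_{A\subseteq\{1,\dots,q\}}(\Delta^{|A|}\chi)\prod_{i\in A}U_i\ \pi(L)a .$$
The left side vanishes outside $[0,3n]$. The coefficients of a product of $j$ operators $U_i$ are dominated by those of $L^j(1-L)^{-j}$. On $[0,3n]$ this product therefore has norm at most $\binom{3n}j\le(3n)^j/j!$. Now (7) follows from
$$\sum_j\binom qj\frac{(6q)^j}{j!}\le2^qe^{6q}\le e^{7q}.$$

For vector weights $a_s\in\mathbb R^N$, (3) gives
$$\operatorname{var}\Big(\sum_{s\ge0}a_s^\top z_{2n-s}\Big)=\sum_j\|\pi_j(L)\Omega_j^{1/2}a\|_{\ell^2}^2 .$$
Apply (7) to each coordinate of each $\Omega_j^{1/2}a$. Replacing $a$ by $\chi a$ multiplies the variance by at most $e^{14q}$. It keeps the weights on $z_{n+1},\dots,z_{2n}$ and removes those on $z_t$, $t\le0$.

Let $C_1$ and $C_0$ be the covariances of $(z_{n+1},\dots,z_{2n})$ given $z_1,\dots,z_n$ and given $(z_t)_{t\le n}$, respectively. Minimizing over the weights $a_s$, $s\ge n$, we get $C_0\le C_1\le e^{14q}C_0$. Also $C_1-C_0$ has rank at most $Nq$, because $z_t$ is independent of $(z_s)_{s\le n}$ for $t>n+q$. Hence
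$$n\,\delta_{2n}\le\sum_{j=n}^{2n-1}\delta_j=\log\det(C_0^{-1}C_1)\le14Nq^2 .$$
Take $h=\lfloor k/(2q)\rfloor\ge k/(4q)$. ∎

**Remark 3.** For $q=1$, the class $\mathcal S$ is exactly the class $\Gamma_1=\Gamma_1^\top$ of Poloni and Sbrana (2015). Indeed, (3) has symmetric autocovariances. Conversely, a VMA(1) with symmetric $\Gamma_1$ and covariance $\Gamma_0$ has the form (3) with $\pi_\pm(\zeta)=1\pm\zeta$ and $\Omega_\pm=(\Gamma_0\pm2\Gamma_1)/4\ge0$.

## 4 Window covariance matching (*WCM*)

META recovers the autocovariances from a fixed list of aggregates $w^\top z_t$. We use instead all aggregates $\sum_sw_s^\top z_{t+s}$ over a long window, and measure errors relative to their own variances.

Let $c_0$ be a small absolute constant, fixed in Lemma 5. Let $p$ be the largest even integer not exceeding $c_0T/(N+\log T)$. We assume $T\ge Cq(N+\log T)$, so that $p\ge4q$. Put $m=p+q$, $\ell=\lfloor T/4\rfloor$ and
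$$Z_t=(z_{t+1},\dots,z_{t+p})\in\mathbb R^{Np},\qquad V=\operatorname{cov}(Z_t)>0 .$$
The matrix $V$ lies in the linear space $\mathcal B$ of symmetric block Toeplitz matrices whose blocks vanish beyond lag $q$. Its dimension is $d=N(N+1)/2+qN^2\le2N^2q$.

The procedure is as follows.

1. Compute
$$S_1=\frac1\ell\sum_{t=0}^{\ell-1}Z_tZ_t^\top,\qquad S_2=\frac1\ell\sum_{t=\ell+m}^{2\ell+m-1}Z_tZ_t^\top .$$
2. Let $\hat V$ be the least squares projection of $S_2$ on $\mathcal B$ in the norm $\|X\|_{S_1}=\|S_1^{-1/2}XS_1^{-1/2}\|_F$.
3. Clip the eigenvalues of $S_1^{-1/2}\hat VS_1^{-1/2}$ to $[1/2,2]$, and multiply on both sides by $S_1^{1/2}$. Call the result $\tilde V$.
4. For $k<p$, let $\tilde F_k$ be the matrix of regression coefficients of block $k+1$ on blocks $1,\dots,k$ under the covariance $\tilde V$. The forecast is
$$\hat z=\frac2p\sum_{k=p/2}^{p-1}\tilde F_k\,(z_{T-k+1},\dots,z_T).$$

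The method solves one linear least squares problem in $d$ unknowns and factorizes matrices of size $Np\le T$. No likelihood is maximized. For small $c_0$, the matrices $S_1$ and $S_2$ and the final stretch $(z_{T-p+2},\dots,z_{T+1})$ involve disjoint sets of innovations, so they are independent.

## 5 Finite-sample properties

We start with a lemma on random determinants, which is used again in Section 6.

**Lemma 4.** *Let the $k\times k$ matrix $H(x)$ depend linearly on a standard Gaussian vector $x$. Let $x^0$ be a unit vector with $\det H(x^0)\ne0$. Then*
$$\log|\det H(x)|\ge\log|\det H(x^0)|-\Lambda,$$
*where $\Lambda\ge0$, $\mathbb E\Lambda\le k$ and $\mathbb E\Lambda^2\le2k^2$.*

*Proof.* Write $x=x'+gx^0$, with $g\sim\mathcal N(0,1)$ independent of $x'$. Then $\det H(x)=\det H(x^0)\prod_{i\le k}(g-\gamma_i)$, where the complex numbers $\gamma_i$ depend only on $x'$. For any $\gamma$ we have $\mathbb P(|g-\gamma|\le s)\le s$. So the negative part of each $\log|g-\gamma_i|$ is stochastically smaller than a standard exponential variable. Let $\Lambda$ be the sum of these negative parts. ∎

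The next lemma concerns white noise only, which is why no condition number enters our bounds. We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013): for a standard Gaussian vector $\xi$,
$$\mathbb P(|\xi^\top Q\xi-\operatorname{tr}Q|>s)\le2\exp\big(-c\min(s^2/\|Q\|_F^2,\ s/\|Q\|)\big).$$

**Lemma 5.** *Let $\xi_t$ be i.i.d. $\mathcal N(0,I_N)$, and put $W_t=(\xi_{t+1},\dots,\xi_{t+m})$. Let $\Xi=\ell^{-1}\sum_{t=0}^{\ell-1}W_tW_t^\top$ and $\kappa=\max(\|\Xi\|,\|\Xi^{-1}\|)$. If $c_0$ is small enough, then*
$$\mathbb P(\kappa>2)\le T^{-8},\qquad\mathbb E(\log\kappa)^2\le CT^4 .$$

*Proof.* Let $\mathcal I$ be an interval of at most $2\ell$ integers. Let $\Xi_{\mathcal I}$ be $\ell^{-1}\sum_{t\in\mathbb Z}W_tW_t^\top$, computed after setting $\xi_s=0$ outside $\mathcal I$. This matrix has mean $(|\mathcal I|/\ell)I$ and is block Toeplitz, with symbol
$$f(\omega)=\frac1\ell\sum_{s,s'\in\mathcal I,\ |s-s'|<m}\xi_s\xi_{s'}^\top e^{\mathrm i(s-s')\omega}.$$
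Therefore $\|\Xi_{\mathcal I}-\mathbb E\Xi_{\mathcal I}\|\le\sup_\omega\|f(\omega)-\mathbb Ef(\omega)\|$.

For fixed $\omega$ and a unit vector $a\in\mathbb C^N$, the quantity $a^*f(\omega)a$ is a real quadratic form in $\xi$ with $\|Q\|\le2m/\ell$ and $\|Q\|_F^2\le4m/\ell$. It is within $1/40$ of its mean except with probability $2e^{-c\ell/m}$. Restricting $a$ to a $1/4$-net of size $9^{2N}$ loses a factor at most 2 in the norm. By Bernstein's inequality for trigonometric polynomials, restricting $\omega$ to $8m$ equispaced points loses at most another factor 2. Hence
$$\mathbb P\big(\|\Xi_{\mathcal I}-\mathbb E\Xi_{\mathcal I}\|>1/10\big)\le16m\,9^{2N}e^{-c\ell/m}\le T^{-8}/3$$
for small $c_0$, since $\ell/m\ge(N+\log T)/(10c_0)$.

Take $\mathcal I=[1,\ell+m-1]$, $\mathcal I'=[1,m-1]$ and $\mathcal I''=[\ell+1,\ell+m-1]$. The difference $\Xi_{\mathcal I}-\Xi$ is the contribution of the incomplete windows at the two ends, so
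$$0\le\Xi_{\mathcal I}-\Xi\le\Xi_{\mathcal I'}+\Xi_{\mathcal I''}.$$
With probability at least $1-T^{-8}$, the spectrum of $\Xi$ thus lies in $[0.7-2m/\ell,\ 1.1+m/\ell]\subset[1/2,2]$.

For the second claim, note that $Nm\le\ell$. Let $H(\xi)$ be the square matrix with rows $W_0,\dots,W_{Nm-1}$, so that $\ell\,\Xi\ge H^\top H$. For $i=1,\dots,N$, let $\xi^0_{im}$ be $N^{-1/2}$ times the $i$-th canonical vector, and let all other $\xi^0_s$ vanish. Then $H(\xi^0)$ is $N^{-1/2}$ times a permutation matrix. Lemma 4 gives $\log\det\Xi\ge-Nm\log(N\ell)-2\Lambda$. Since $\|\Xi^{-1}\|\le\|\Xi\|^{Nm-1}/\det\Xi$,
$$0\le\log\kappa\le Nm\log(1+\|\Xi\|)+Nm\log(N\ell)+2\Lambda .$$
We have $\mathbb E\|\Xi\|\le Nm\le T$, so the right side has $L^2$ norm at most $CT\log T$. ∎

Let
$$M=\mathbb E\big[(z_{T+1}-\hat z)(z_{T+1}-\hat z)^\top\mid S_1,S_2\big]$$
be the mean squared error matrix of the fitted WCM filter.

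**Proposition 6.** *For every model in $\mathcal M$,*
$$\mathbb E\log(1+\mathcal E)\le\mathbb E\log\det(\Sigma_u^{-1}M)\le\delta_{p/2}+C\,\frac{N^2q}T .$$

*Proof.* Since $u_{T+1}$ is independent of the past, $M=\Sigma_u+M'$ with $M'\ge0$ and $\operatorname{tr}(\Sigma_u^{-1}M')=\mathbb E[\mathcal E\mid S_1,S_2]$. The first inequality follows from Jensen's inequality and $1+\operatorname{tr}A\le\det(I+A)$ for $A\ge0$.

With $\xi_t=\Sigma_u^{-1/2}u_{t-q}$ we have $Z_t=BW_t$ for a fixed matrix $B$. Thus $V=BB^\top$ and $S_1=B\,\Xi B^\top$. Let $\kappa$ now denote the smallest number such that $V/\kappa\le S_1\le\kappa V$. It satisfies the bounds of Lemma 5. In particular, $S_1$ is almost surely invertible. By step 3,
$$V/(2\kappa)\le\tilde V\le2\kappa V. \tag{8}$$

Let $\tilde\Sigma_k$ be the residual covariance of the regression $\tilde F_k$ under $\tilde V$. Its error covariance under the true $V$ is $\Sigma_k+E_k$, with $E_k\ge0$. By (8) and the monotonicity of Schur complements,
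$$\tilde\Sigma_k\le2\kappa\Sigma_k,\qquad\Sigma_k+E_k\le2\kappa\tilde\Sigma_k . \tag{9}$$
By stationarity, independence of the final stretch, and convexity of $v\mapsto vv^\top$,
$$M\le\frac2p\sum_{k=p/2}^{p-1}(\Sigma_k+E_k). \tag{10}$$

*The event $\kappa>2$.* By (9) and (10), $\log\det(\Sigma_u^{-1}M)\le\delta_{p/2}+N\log(4\kappa^2)$. By Lemma 5 and the Cauchy–Schwarz inequality, the last term contributes at most $CN/T^2$ to the expectation on this event.

*The event $\kappa\le2$.* Condition on $S_1$. The error $\hat V-V$ is the projection of $S_2-V$ on $\mathcal B$. Let $X$ belong to an orthonormal basis of $\mathcal B$ for $\|\cdot\|_{S_1}$. The corresponding coordinate of the error is the centred average of the $\ell$ variables $Z_t^\top S_1^{-1}XS_1^{-1}Z_t$. Each has variance
$$2\|V^{1/2}S_1^{-1}XS_1^{-1}V^{1/2}\|_F^2\le2\kappa^2\le8,$$
and variables at distance $m$ or more are independent. Step 3 is the projection, in the same norm, on the convex set $\{X:S_1/2\le X\le2S_1\}$, which contains $V$. Consequently
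$$\mathbb E\big[\|\tilde V-V\|_{S_1}^2\mid S_1\big]\le\mathbb E\big[\|\hat V-V\|_{S_1}^2\mid S_1\big]\le16\,dm/\ell . \tag{11}$$

Put $D=\operatorname{tr}(\tilde V^{-1}V)-Np-\log\det(\tilde V^{-1}V)$. Each eigenvalue $s$ of $\tilde V^{-1}V$ is at least $1/4$, so $s-1-\log s\le4(s-1)^2$. Together with $\tilde V\ge S_1/2$, this gives $D\le16\|\tilde V-V\|_{S_1}^2$. On the other hand, the block Cholesky factorization of $\tilde V^{-1}$ gives
$$D=\sum_{k<p}\Big[\operatorname{tr}\big(\tilde\Sigma_k^{-1}(\Sigma_k+E_k)\big)-N-\log\det(\tilde\Sigma_k^{-1}\Sigma_k)\Big]\ge\sum_{k<p}\operatorname{tr}(\tilde\Sigma_k^{-1}E_k).$$
For $k\ge p/2$, (9) gives $\tilde\Sigma_k\le4\Sigma_{p/2}$. Hence, by (10),
$$\log\det(\Sigma_u^{-1}M)\le\delta_{p/2}+\frac2p\sum_{k=p/2}^{p-1}\operatorname{tr}(\Sigma_{p/2}^{-1}E_k)\le\delta_{p/2}+\frac{8D}p .$$
By (11), the conditional mean of $8D/p$ is at most $Cdm/(\ell p)\le CN^2q/T$. ∎

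Combining Propositions 1, 2 and 6 gives the upper bounds.

**Theorem 7.** *The WCM forecast satisfies $\mathbb E\log(1+\mathcal E)\le\mathbb E\log\det(\Sigma_u^{-1}M)$, and the latter is at most*

- *$CN^2q^2(N+\log T)/T$ for every model in $\mathcal M$, if $T\ge CNq(N+\log T)$;*
- *$CNq^2(N+\log T)/T$ for every model in $\mathcal S$, if $T\ge Cq(N+\log T)$.*

Since $M\ge\Sigma_u$, we have $w^\top Mw\le\det(\Sigma_u^{-1}M)\,w^\top\Sigma_uw$ for all $w$. So the theorem controls the mean squared errors of all aggregates at once. For a fixed strictly invertible model, (6) shows that $\delta_k$ decays geometrically. Proposition 6 then gives the classical order $N^2q/T$ for large $T$.

## 6 WCM vs. all other forecasts: lower bounds

The factor $N^3$ in Theorem 7 comes from using windows of length at most $T/N$, so it might appear to be a defect of the method. We now show that no method avoids it. We use Anderson's (1955) inequality in the following form: $\mathbb P(\|g+a\|\ge s)\ge\mathbb P(\|g\|\ge s)$ for a centred Gaussian vector $g$ and any fixed $a$.

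Put $n=\lfloor N/2\rfloor$ and $r=nq$. Take $\Sigma_u=I$ and split the innovation into scalars $u_{1,t},\dots,u_{n,t}$ and a vector $x_t\in\mathbb R^n$. If $N$ is odd, the remaining series is an independent white noise. The observed series are $x_t$ itself and, for $i=1,\dots,n$,
$$z_{i,t}=\Delta^qu_{i,t}-\lambda b^qu_{i-1,t-1}+\lambda^{i-n}\tau\sum_{l=1}^qb^l\,\beta_{il}^\top\Delta^{q-l}x_{t-1}, \tag{12}$$
with $u_{0,t}=0$. The numbers $b,\tau>0$ and $\lambda\ge1$ are known. The vectors $\beta_{il}\in\mathbb R^n$ form the unknown parameter $\beta\in\mathbb R^{nr}$, to which we give a standard Gaussian prior. For every $\beta$ we have $\det\Theta(\zeta)=(1-\zeta)^r$, so the model belongs to $\mathcal M$.

Start (12) with all innovations equal to zero for $t\le0$, and put $T_0=T+q$. At any time $t\ge T_0$, the last $T$ observations and $z^*_{t+1}$ have exactly their stationary joint law. It is therefore enough to bound the Bayes risk in the started model, at any such time, for forecasts that may use all the data up to $t$.

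Let $A(L)$ be the known operator acting on $(u_1,\dots,u_n)$ in (12). Applying its causal inverse to $(z_1,\dots,z_n)$ gives the regression
$$\tilde z_t=X_t\beta+(u_{1,t},\dots,u_{n,t})^\top,$$
where $X_t$ is linear in $x_1,\dots,x_{t-1}$. The posterior of $\beta$ at time $t$ is Gaussian with precision
$$J_t=I+\sum_{s\le t}X_s^\top X_s .$$
The first $n$ entries of $z^*_{t+1}$ equal $X_{t+1}\beta$ plus a known function of the data.

Solving the recursion shows that row $i$ of $X_t$ is $\lambda^{i-n}$ times its value at $\lambda=1$. The last row, which we call $\rho_t^\top$, has entries
$$\tau b^jL^{\lceil j/q\rceil}\Delta^{-j}x_{a,t},\qquad 1\le j\le r,\quad1\le a\le n, \tag{13}$$
where $j=q(n-i)+l$. Hence, as $\lambda\to\infty$, $J_t$ decreases to
$$K_t=I+\sum_{s\le t}\rho_s\rho_s^\top .$$

Although the data are $q$-dependent, (13) contains $n$ regressors integrated $j$ times for each $j\le r$. One expects each to cost about $j/T$, for a total of $nr^2/T$. The next two lemmas make this rigorous.

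**Lemma 8.** *If $\tau^2=1/n$, then $\mathbb E\log\det K_t\le\mathbb E\log\det J_t\le4rbt$.*

*Proof.* By monotonicity we may take $\lambda=1$. Stack $X_1,\dots,X_t$ into a matrix $X$. By Jensen's inequality,
$$\mathbb E\log\det J_t=\mathbb E\log\det(I+XX^\top)\le\log\det(I+\mathbb EXX^\top).$$
The last matrix is the covariance of $(\tilde z_s)_{s\le t}$, with $\beta$ random. Since $A(L)$ is unit triangular, the covariance of $(z_{i,s})_{i\le n,\,s\le t}$ has the same determinant. By Fischer's inequality, this is at most $\prod_i\det C_i$, where $C_i=\operatorname{cov}(z_{i,1},\dots,z_{i,t})$.

Regard $L$ as the $t\times t$ shift matrix. The terms of (12) are uncorrelated, so $C_i=\sum_k\phi_k(L)\phi_k(L)^\top$ for polynomials $\phi_k$ that satisfy, on $|\zeta|=1$,
$$\sum_k|\phi_k(\zeta)|^2\le|1-\zeta|^{2q}+2\sum_{l=1}^qb^{2l}|1-\zeta|^{2(q-l)}\le(|1-\zeta|^2+4b^2)^q\le|\psi(\zeta)|^2 .$$
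Here $\psi(\zeta)=(1+2b-\zeta)^q$. The row $(\phi_k/\psi)_k$ is analytic on the closed disc and has norm at most one on the circle. Its lower triangular Toeplitz sections are therefore contractions. Hence $C_i\le\psi(L)\psi(L)^\top$, and $\log\det C_i\le2qt\log(1+2b)\le4qbt$. Sum over $i$. ∎

**Lemma 9.** *For an integer $h\ge1$, let $T_1=n(r+1)h+1$. Then*
$$\mathbb E\log\det K_{T_1}\ge nr(r+1)\log(bh)+nr\log(\tau^2/n)-2nr .$$

*Proof.* For $k=\lceil j/q\rceil-1<j$, the operator $L^k\Delta^{-j}=(1-\Delta)^k\Delta^{-j}$ equals $\Delta^{-j}$ plus a combination of $\Delta^{-1},\dots,\Delta^{-(j-1)}$. Let $Y(x)$ be the matrix with the $nr$ columns $(\Delta^{-j}x_{a,s})_{1\le s<T_1}$. Unit triangular column operations in (13) give
$$\det K_{T_1}\ge\det\sum_{s\le T_1}\rho_s\rho_s^\top=\tau^{2nr}b^{nr(r+1)}\det(Y^\top Y).$$

Divide $\{1,\dots,T_1-1\}$ into $n$ consecutive segments. Divide segment $a$ into consecutive blocks $B_{a,0},\dots,B_{a,r}$ of length $h$. Let $P$ have the $nr$ orthonormal rows $h^{-1/2}\mathbf 1_{B_{a,k}}$, for $1\le a\le n$ and $1\le k\le r$. Then $\det(Y^\top Y)\ge(\det PY)^2$.

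We evaluate $PY$ at the unit vector $x^0_{a,s}=(nh)^{-1/2}\mathbf 1_{B_{a,0}}(s)$. The sequence $\Delta^{-j}x^0_a$ vanishes before segment $a$, so $PY(x^0)$ is block triangular. After $B_{a,0}$, this sequence equals
$$(nh)^{-1/2}\sum_{s'\in B_{a,0}}\binom{s-s'+j-1}{j-1}.$$
So entry $(k,j)$ of each diagonal block is a polynomial in $k$ of degree $j-1$, with leading coefficient $n^{-1/2}h^j/(j-1)!$. The Vandermonde determinant at $k=1,\dots,r$ equals $\prod_{j\le r}(j-1)!$, and therefore
$$\big(\det PY(x^0)\big)^2=n^{-nr}h^{nr(r+1)}.$$
Lemma 4, applied to $H=PY$, completes the proof. ∎

**Theorem 10.** *For all $N\ge2$, $T\ge q\ge1$ and $w\ne0$,*
$$R_w(\mathcal M)\ge c\,\frac{N^3q^2}T .$$
*Moreover, $R_w(\mathcal M)=\infty$ if $T+q<\lfloor N/2\rfloor^2q$.*

*Proof.* The class $\mathcal M$ is invariant under invertible linear maps, so we may assume that $w$ selects the series $z_n$ in (12). Given the data up to time $t\ge T_0$, the variable $z^*_{n,t+1}$ is Gaussian with variance $v_t=\rho_{t+1}^\top J_t^{-1}\rho_{t+1}$. By Anderson's inequality, every forecast has $\mathcal E_w\ge v_t$ with conditional probability at least $0.3$. Thus $R_w(\mathcal M)\ge0.3\,\mathbb E\log(1+v_t)$.

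As $\lambda\to\infty$, the quantity $1+v_t$ increases to $\det K_{t+1}/\det K_t$. Use monotone convergence and average over $T_0\le t<T_1$. For any $T_1>T_0$, this gives
$$R_w(\mathcal M)\ge\frac{0.3}{T_1}\big(\mathbb E\log\det K_{T_1}-\mathbb E\log\det K_{T_0}\big). \tag{14}$$

Suppose first that $T_0\ge nr$. Choose
$$b=nr/T_0\le1,\qquad\tau^2=1/n,\qquad h=\lceil e^7/b\rceil, \tag{15}$$
and take $T_1$ as in Lemma 9. Then $T_0<T_1\le CT$. Lemmas 8 and 9 give
$$\mathbb E\log\det K_{T_0}\le4nr^2,\qquad\mathbb E\log\det K_{T_1}\ge7nr^2-2nr(1+\log n)\ge5nr^2 .$$
Since $nr^2=n^3q^2\ge N^3q^2/27$, the bound follows from (14).

Suppose now that $T_0<nr$. Take $b=h=1$ and let $\tau\to\infty$. The matrix $K_{T_0}-I$ has rank at most $T_0$, so $\mathbb E\log\det K_{T_0}\le T_0\log\tau^2+O(1)$. Lemma 9 gives $\mathbb E\log\det K_{T_1}\ge nr\log\tau^2-O(1)$. The right side of (14) tends to infinity. ∎

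Theorems 7 and 10 prove (4). By Jensen's inequality, Theorem 10 also shows that the worst-case mean squared error for any prescribed aggregate is at least $\exp(cN^3q^2/T)$ times the optimal one. With known parameters, Proposition 1 bounds the risk by $24N^2q^2/T$. The additional factor $N$ is therefore a cost of estimation.

**Remark 11.** Theorem 10 is unchanged if only strictly invertible models are allowed. Replace $\Theta(L)$ by $\Theta(\theta L)$ and let $\theta\uparrow1$. The density of the data and the conditional law of $z^*_{T+1}$ are continuous in $\theta$. By Fatou's lemma, the risk of any forecast at $\theta=1$ is at most the lower limit of its risks.

The proof above used large coefficients to concentrate the loss on one aggregate. For the total squared error, the cubic rate already appears very close to a model with uncorrelated noises. Let $\Pi=\operatorname{diag}(I_n,0)$. The pair $\Theta_1=\Pi$, $\Sigma_u=I$ is the reduced form of (1) with independent noises of covariances $\Pi$ and $I-\Pi$.

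**Corollary 12.** *Let $q=1$ and $T\ge N^2$. There is a prior on $\mathcal M$, with $\Sigma_u=I$ and $\mathbb E\|\Theta_1-\Pi\|\le N^2/T$, under which every forecast has $\mathbb E\,\mathcal E\ge cN^3/T$.*

*Proof.* Use (12) with $\lambda=1$ and the choices (15). An $n\times n$ standard Gaussian matrix has expected norm at most $2\sqrt n$. Hence $\mathbb E\|\Theta_1-\Pi\|\le3b\le N^2/T$. For each $t\ge T_0$,
$$\mathbb E\,\mathcal E\ge\mathbb E\operatorname{tr}(X_{t+1}J_t^{-1}X_{t+1}^\top)\ge\mathbb E\log\det J_{t+1}-\mathbb E\log\det J_t .$$
Average over $T_0\le t<T_1$, and apply Lemmas 8 and 9 together with $J_{T_1}\ge K_{T_1}$. ∎

It remains to prove the lower bound in (5).

**Proposition 13.** *For $T\ge N^2$, one has $R(\mathcal S)\ge cN^2/T$.*

*Proof.* Let $v_t,x_t\in\mathbb R^n$ be independent standard Gaussian white noises, and let $z_t=(v_t+B\Delta x_t,\ \Delta x_t)$. Add an independent white noise series if $N$ is odd. This model has the form (3). If the first two blocks of the forecast are $a_1$ and $a_2$, then
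$$\mathcal E\ge\|a_1-Ba_2\|^2+\|a_2+x_T\|^2 .$$

Give $B$ independent standard Gaussian entries, and reveal $x_0,\dots,x_T$. Under the posterior, the rows of $B$ are independent and Gaussian, with precision $I+\sum_{t\le T}\Delta x_t\Delta x_t^\top$. With probability at least $1/2$, this matrix has norm at most $CT$ and $\|x_T\|^2\ge cn$.

On this event, either $\|a_2+x_T\|^2\ge cn/4$ or $\|a_2\|^2\ge cn/4$. In the second case, $Ba_2$ has $n$ independent coordinates of posterior variance at least $cn/T$. Anderson's inequality then gives $\|a_1-Ba_2\|^2\ge cn^2/T$ with conditional probability at least $1/2$. So $\mathcal E\ge cn^2/T$ with probability at least $1/4$, and the claim follows because $n^2/T\le1$. ∎

## 7 Conclusions

In high dimension, the minimax risk of forecasting a Gaussian vector moving average is of order $N^3q^2/T$, and linear algebra alone attains it. The symmetry of $\Gamma_1$, which Poloni and Sbrana used to obtain closed forms, turns out to govern the statistical difficulty as well. Dropping it increases the number of parameters only by a constant factor, but it multiplies the minimax risk by a factor of order $N$. Adding independent trend or seasonal components leaves the dependence on $N$ quadratic.

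The results have some limitations. They assume Gaussian noise and a known bound on the order. For $T>e^N$, the two sides of (4) differ by a factor of order $(\log T)/N$. The dependence on $q$ in (5) is not determined. We have not optimized the constants or the running time, and we report no numerical experiments.

For practitioners, the results give a reason to keep the components independent when many series are modelled jointly. With a fixed order, a history of order $N^2$ then guarantees nearly optimal forecasts of all aggregates. Without that restriction, no method can guarantee this from fewer than order $N^3$ observations, even for total demand alone.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.

Browne, M. W. (1974). Generalized least squares estimators in the analysis of covariance structures. *South African Statist. J.* 8.

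Han, Y., Jiang, T. and Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. *COLT*.

Harvey, A. C. (1986). Analysis and generalisation of a multivariate exponential smoothing model. *Management Science* 32.

Harvey, A. C. (1989). *Forecasting, Structural Time Series Models and the Kalman Filter*. Cambridge University Press.

Ing, C.-K., Sin, C.-Y. and Yu, S.-H. (2010). Prediction errors in nonstationary autoregressions of infinite order. *Econometric Theory* 26.

Marsden, A. and Hazan, E. (2026). The power of second order methods for sequence preconditioning. arXiv:2605.08390.

McElroy, T. and Roy, A. (2018). The inverse Kullback–Leibler method for fitting vector moving averages. *J. Time Ser. Anal.* 39.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50.

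Nazarov, F. L. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* 5.

Park, S. and Tu, S. (2026). Short-context prediction in continuous-state dynamical systems. arXiv:2612.21956.

Paulin, D. and Elvira, V. (2026). Scalable estimation of VARMA models. arXiv:2608.06340.

Ploberger, W. and Phillips, P. C. B. (2003). Empirical limits for time series econometric models. *Econometrica* 71.

Poloni, F. and Sbrana, G. (2015). A note on forecasting demand using the multivariate exponential smoothing framework. *Int. J. Production Economics* 162. arXiv:1411.4134.

Poloni, F. and Sbrana, G. (2017). Multivariate trend-cycle extraction with the Hodrick–Prescott filter. *Macroeconomic Dynamics* 21. arXiv:1508.05588.

Poloni, F. and Sbrana, G. (2019). Closed-form results for vector moving average models with a univariate estimation approach. *Econometrics and Statistics* 10.

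Rashidinejad, P., Jiao, J. and Russell, S. (2020). SLIP: learning to predict in unknown dynamical systems with long-term memory. *NeurIPS*.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Stoica, P., McKelvey, T. and Mari, J. (2000). MA estimation in polynomial time. *IEEE Trans. Signal Process.* 48.

Tsiamis, A. and Pappas, G. J. (2021). Linear systems can be hard to learn. *IEEE Conference on Decision and Control*.

Tsiamis, A. and Pappas, G. J. (2023). Online learning of the Kalman filter with logarithmic regret. *IEEE Trans. Automat. Control* 68.

Wei, C. Z. (1987). Adaptive prediction by least squares predictors in stochastic regression models with applications to time series. *Ann. Statist.* 15.

Wilms, I., Basu, S., Bien, J. and Matteson, D. S. (2023). Sparse identification and estimation of large-scale vector autoregressive moving averages. *J. Amer. Statist. Assoc.* 118.
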